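# Tensor Ring Completion at the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once gauge freedom is removed, a $d$-order tensor ring (TR) of size $n\times\dots\times n$ and TR rank $[r,\dots,r]$ has $\mathrm{df}=d(n-1)r^2+1$ parameters. We prove that this count is asymptotically sharp for every fixed $d\ge3$. If $\mathrm{df}\le(1-\varepsilon)n^d$, the set of such rings has dimension exactly $\mathrm{df}$, and a generic ring determines its cores up to gauge. If $\mathrm{df}\ge(1+\varepsilon)n^d$, almost every complex tensor is such a ring. Moreover, as soon as $r$ exceeds a power of $\ln n$, a generic ring is uniquely determined by $(1+\varepsilon)\,\mathrm{df}$ uniformly random entries, while fewer than $\mathrm{df}$ entries never suffice. The results cover supercritical ranks at which the rank bounds on all unfoldings are vacuous.

## 1. Introduction

A tensor decomposition describes a large array by few parameters. Two basic questions about any decomposition are whether its parameters are independent, and how many entries of the array determine them.

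For CP decomposition, Strassen [1], Lickteig [2], and Abo, Ottaviani and Peterson [3] showed that the parameter count is asymptotically correct until the model fills the whole space. Hamaguchi and Tanigawa [4] proved that about $n\ln n$ random entries determine a generic tensor of fixed CP rank. Standard efficient methods, such as the tensor train method of [5], use about $n^{d/2}$ entries, and there is evidence of a computational barrier at that scale in the noisy problem [6].

The TR decomposition [7, 8] writes each entry as the trace of a product of $r\times r$ matrices. Huang, Liu, Liu and Zhu [9] gave a convex completion method with sample bound $O(r^2n^{\lceil d/2\rceil}\ln^7n)$, analyzed for $r^2\le n$. They compared its empirical phase transition with the much smaller number
$$\mathrm{df}=dnr^2-dr^2+1,$$
and left the improvement of the bound as future work. For $r^2\le n$, this number is known to be the dimension of the set of rings [8, 10, 11]. In general it is only an upper bound, and it is not attained in some small formats [10]. Uniqueness of the cores is known when cores, or blocks of neighboring cores, are injective [12]. The algorithm of [13] for order three works at a comparable rank.

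Arguments based on injective blocks or low-rank unfoldings stop by $r^2=n^{\lfloor d/2\rfloor}$, whereas the parameter count allows $r^2$ up to about $n^{d-1}/d$. We prove that the dimension formula and uniqueness of the cores hold throughout this range, up to a factor $1+o(1)$. We then prove that $\mathrm{df}$ is the sharp threshold for completion from random entries. To our knowledge neither statement was known. The results concern what the data determine. We do not give an efficient algorithm.

The main step is to construct cores at which the Jacobian is almost triangular. The construction borrows from tropical dimension bounds [14] and from spatial coupling in coding theory [15]. The remaining kernel is removed with the homomorphism test of [16]. To pass to random entries we use the closure argument of graph rigidity [17] and shifting [18]. Passing from dimension to uniqueness has a counterpart for secant varieties [19].

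Section 2 fixes notation and Section 3 states the theorems. Section 4 derives them from five lemmas, which are proved in the appendices. Section 5 concludes.

## 2. Notations and Preliminaries

### 2.1. Notations

Throughout, $d\ge3$ is fixed and $l=d-1$. Mode numbers are read modulo $d$. Constants in $O(\cdot)$ and $\asymp$, and constants called $c$ or $C$, may depend on $d$ and on fixed parameters such as $\varepsilon$. We write $M_r=\mathbb C^{r\times r}$. "With high probability" means with probability tending to one.

The index sets $I_1,\dots,I_d$ of the modes are regarded as disjoint. Their elements are *letters*, and an index $w=(j_1,\dots,j_d)$ is a *word*. Given a set $F$ of words, the *link* of $j\in I_k$ consists of the tuples $(j_{k+1},\dots,j_{k-1})$ that complete $j$ to a word of $F$.

### 2.2. Tensor Ring Decomposition

A family of cores $G$ assigns a matrix $\mathbf G_j\in M_r$ to every letter. Its ring $\mathcal T(G)$ has entries
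$$T_w(G)=\operatorname{tr}(\mathbf G_{j_1}\cdots\mathbf G_{j_d}).$$
The ring is unchanged by the *gauge transformations* $\mathbf G_j\mapsto g_k\mathbf G_jg_{k+1}^{-1}$ for $j\in I_k$. The corresponding *gauge variations* are $\delta\mathbf G_j=\Lambda_k\mathbf G_j-\mathbf G_j\Lambda_{k+1}$.

Cores are *generic* if their entries are algebraically independent over $\mathbb Q$. Real or complex cores drawn from a density are generic almost surely.

Let $\operatorname{rk}(F)$ be the rank of the Jacobian of $(T_w)_{w\in F}$ at generic cores. It is at least the rank at any particular cores. A set of tuples on $l$ consecutive modes *spans* if the corresponding products of generic cores span $M_r$.

Suppose that the set of all tuples on any $l$ consecutive modes spans. A vanishing gauge variation then satisfies $\Lambda_{k+1}\mathbf X=\mathbf X\Lambda_k$ for all $\mathbf X$ and $k$, so all $\Lambda_k$ are the same scalar. Hence the gauge variations form a space of dimension $dr^2-1$. In this situation we call $F$ *rigid* if
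$$\operatorname{rk}(F)=r^2\sum_k|I_k|-dr^2+1,$$
that is, if the generic kernel consists of gauge variations. The following fact is immediate.

> **(R)** A rigid set remains rigid when we add a new letter together with words that give it a spanning link on the old letters.

## 3. Main Result

From now on every mode has $n$ letters, unless stated otherwise. Given the entries of $\mathcal T(G)$ on a set $\Omega$, the completion problem is
$$\text{find complex }r\times r\text{ cores }G'\text{ such that }T_w(G')=T_w(G)\text{ for all }w\in\Omega.\tag{1}$$
The first theorem treats the fully observed tensor.

**Theorem 1 (Dimension and uniqueness).** *For every $d\ge3$ and $\varepsilon\in(0,1)$, the following hold for all sufficiently large $n$ and all $r\ge1$.*

*(a) If $dr^2\le(1-\varepsilon)n^{d-1}$, the Zariski closure of the set of rings has dimension exactly $\mathrm{df}$. For generic $G$, every $G'$ with $\mathcal T(G')=\mathcal T(G)$ is a gauge transform of $G$.*

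*(b) If $dr^2\ge(1+\varepsilon)n^{d-1}$, the rings contain a Zariski open dense subset of $\mathbb C^{n\times\dots\times n}$.*

Thus the least uniform TR rank of a generic complex tensor is
$$(1+o(1))\sqrt{n^{d-1}/d}.$$
For $d=3$, this says that the $r\times r$ matrix multiplication tensor degenerates to every $n\times n\times n$ tensor when $n\le(\sqrt3-o(1))r$, and that $\sqrt3$ is optimal.

**Theorem 2 (Tensor ring completion).** *Fix $d\ge3$ and $\varepsilon\in(0,1)$, and let $n\to\infty$.*

*(a) Suppose $r\ge(\ln n)^{12d^3}$, and let $\Omega$ be a uniformly random set of $m$ words, where*
$$(1+\varepsilon)\,\mathrm{df}\le m\le n^d.$$
*With high probability, for every generic $G$, all solutions of (1) are gauge transforms of $G$.*

*(b) Suppose $dr^2\le(1-\varepsilon)n^{d-1}$ and $|\Omega|<\mathrm{df}$. For generic $G$, the solutions of (1) give infinitely many different tensors. If $G$ is real, this already holds for the real solutions.*

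Some lower bound on $r$ is necessary in (a). If $r^2=o(\ln n)$, a sample of $O(\mathrm{df})$ entries misses an entire slice with high probability.

## 4. Architecture of the Proof

### 4.1. Homogeneous cores and the proof of Theorem 1

Let $\Gamma=\mathbb Z_r^2$. For $a\in\Gamma$ put $\mathbf U_a=\mathbf S^{a_1}\mathbf D^{a_2}$, where $\mathbf S$ is the cyclic shift, $\mathbf D=\operatorname{diag}(1,\omega,\dots,\omega^{r-1})$, and $\omega$ is a primitive $r$-th root of unity. These matrices form a basis of $M_r$. The product $\mathbf U_a\mathbf U_b$ is a nonzero multiple of $\mathbf U_{a+b}$, and $\operatorname{tr}\mathbf U_a\ne0$ only for $a=0$. Moreover,
$$\mathbf U_a\mathbf U_{-s}=\chi_s(a)\,\mathbf U_{-s}\mathbf U_a,$$
where $\chi_s$ is a character of $\Gamma$, nontrivial for $s\ne0$, with $\chi_s(s)=1$.

A *labeling* gives each letter a label $a(j)\in\Gamma$ and the core $\mathbf U_{a(j)}$. The *sum* of a word is the sum of its labels. Write a variation as
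$$\delta\mathbf G_j=\sum_sf_s(j)\,\mathbf U_{-s}\mathbf U_{a(j)}.$$
For a word of sum $s$, the equation $\delta T_w=0$ involves only $f=f_s$. It reads
$$\sum_{k=1}^d\chi_s\big(a(j_1)+\dots+a(j_{k-1})\big)\,f(j_k)=0.\tag{2}$$
So the Jacobian splits into one block for each $s$. The gauge variations give the *gauge solutions*
$$f(j)=\lambda_k-\lambda_{k+1}\chi_s(a(j)),\qquad j\in I_k.\tag{3}$$

A set $Z$ of letters is an *$s$-seed* if the remaining letters can be listed so that each lies in a word of sum $s$ whose other letters belong to $Z$ or come earlier. A solution of (2) that vanishes on an $s$-seed vanishes everywhere.

**Lemma 1 (Almost triangular labelings).** *Fix $\gamma\in(0,1)$ and let $r$ be sufficiently large.*

*(a) There is a labeling with $n_1$ letters per mode, where $dr^2\le n_1^l\le(1+\gamma)dr^2$, with these properties:*

- *Each label is used $O(1)$ times.*
- *For any $l$ modes, every element of $\Gamma$ is a sum of one label from each of them.*
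- *For every $s$ there are $s$-seeds $Z_1,\dots,Z_M$, with $M\asymp r^{1/l}$, such that each letter belongs to $O(1)$ of them.*

*(b) There is a labeling with $n_2$ letters per mode, where $n_2^l\ge(1-\gamma)dr^2$, at which all rows of the Jacobian are linearly independent.*

**Lemma 2 (Rigidity).** *If $dr^2\le(1-\varepsilon)n^l$ and $n$ is sufficiently large, the set of all words is rigid.*

**Lemma 3 (From rigidity to uniqueness).** *Divide the letters of each mode into nonempty sets of old and spare letters. Suppose that:*

1. *The words of $\Omega$ on old letters form a rigid set on those letters.*
2. *The link of each spare letter, restricted to old letters, spans.*
3. *For each $k$, the graph on the spare letters of modes $k$ and $k+1$ is connected, where two letters are joined if they lie in a word of $\Omega$ consisting of spare letters.*
4. *Each old letter lies in a word of $\Omega$ whose other letters are spare.*

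*Then, for generic $G$, every solution of (1) is a gauge transform of $(c_j\mathbf G_j)_j$, for nonzero scalars satisfying $c_{j_1}\cdots c_{j_d}=1$ on $\Omega$.*

**Proof of Theorem 1.** The dimension equals the generic rank of the Jacobian, so Lemma 2 gives the dimension in (a).

For uniqueness, apply Lemma 3 to the set of all words, with one spare letter per mode. Its first two hypotheses follow from Lemma 2 for $n-1$ and $\varepsilon/2$, and the other two are trivial. The product of the $c_j$ is one on every word. Hence $c_j$ is constant in each mode, and this rescaling is a gauge transformation.

For (b), Lemma 1(b) with small $\gamma$ gives $n_2\ge n$. Restricting to $n$ letters per mode gives a point where the Jacobian is onto. The parametrization is therefore dominant. ∎

### 4.2. Random entries and the proof of Theorem 2

A *Bernoulli set* contains each element independently with a common probability.

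**Lemma 4 (Random links).** *For each $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large $\rho$ and all $\nu$. Let $E\subseteq[\nu]^l$ be a Bernoulli set of expected size at least $(1+\varepsilon)\rho^2$. With probability at least $1-\exp(-\rho^{1/(2l)})$, the set $E$ spans $M_\rho$ after the deletion of any $\eta\rho^2$ or fewer elements.*

**Lemma 5 (Dense sets).** *Let $dr^2\le(1-\varepsilon)n^l$ and $\delta=(\ln n)^{-3d^2}$. If $F$ omits fewer than $\delta n^d$ words, one can delete $o(n)$ letters so that $F$ is rigid on the remaining ones.*

**Proof of Theorem 2.** For (b), near a generic point the observation map has constant rank less than $\mathrm{df}$, whereas $G\mapsto\mathcal T(G)$ has rank $\mathrm{df}$. By the constant rank theorem, $\mathcal T$ is nonconstant on a local fiber of the observation map. This holds over both fields.

The conclusion of (a) is preserved when $\Omega$ grows. After decreasing $\varepsilon$, it therefore suffices to treat a Bernoulli set with probability $p\le1$, where
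$$pn^l=(1+\varepsilon)dr^2.$$
By Poissonization we may assume that $\Omega$ contains two independent samples. The first is a Bernoulli set $\Omega_1$ with $p_1n^l=(1+\varepsilon/2)dr^2$. The second is a sequence of $N=\lceil\varepsilon nr^2\rceil$ independent uniform words. All events below hold with high probability.

*Step 1: $\Omega_1$ has almost full rank.* Put $r_1=\lfloor\sqrt r\rfloor$ and $\rho=\lfloor r/r_1\rfloor$. Take the labeling of Lemma 1(a) for $r_1$, with $\gamma=\varepsilon/8$. Replace each letter $j$ by $\nu=\lfloor n/n_1\rfloor$ copies $(j,i)$. Then
$$\nu\ge cr^{1/l},\qquad p_1\nu^l\ge(1+\varepsilon/4)\rho^2.$$
Give $(j,i)$ the core $\mathbf U_{a(j)}\otimes\mathbf H_{j,i}$, where the $\mathbf H_{j,i}\in M_\rho$ are generic. Pad these cores with zeros to size $r$, and ignore unused letters. Consider variations
$$\sum_s\mathbf U_{-s}\mathbf U_{a(j)}\otimes\mathbf F_s(j,i),\qquad\mathbf F_s(j,i)\in M_\rho.$$
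The Jacobian again splits according to $s$.

For each $s$ choose the smallest of the $M$ seeds, which has $O(n_1/M)$ letters. Suppose that $\mathbf F_s$ lies in the kernel and vanishes on all copies of this seed. Follow the list in the definition of a seed. When $j$ is reached, $\mathbf F_s$ vanishes on all copies of the other letters of its word. Thus $\mathbf F_s(j,i)$ has zero trace pairing with the products of the $\mathbf H$'s indexed by a Bernoulli subset of $[\nu]^l$. By Lemma 4 and a union bound over $(s,j,i)$, all these subsets span. Hence $\mathbf F_s=0$.

The columns outside the seeds are therefore independent, and
$$\operatorname{rk}(\Omega_1)\ge\big(1-O(r^{-1/(2l)})\big)dnr^2\ge\big(1-O(\delta^2)\big)dnr^2.$$

*Step 2: the closure is dense.* The *closure* of a set consists of the words whose generic Jacobian rows lie in the span of its rows. Add the $N$ uniform words to $\Omega_1$ one at a time. While the closure omits at least a fraction $\delta$ of all words, each draw raises the rank with probability at least $\delta$. Only $O(\delta^2nr^2)=o(\delta N)$ increases are possible. By Chernoff's bound, the closure $F$ of $\Omega$ omits fewer than $\delta n^d$ words.

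*Step 3: $\Omega$ is rigid.* We claim that the following holds for a small constant $\alpha>0$.

> **(P)** Every nonempty set $X$ of at most $\alpha n$ letters contains a letter whose link in $\Omega$ still spans after the tuples meeting $X$ are deleted.

By Lemma 4, every link spans after any $\eta r^2$ deletions. So if (P) fails for a set $X$ of size $x$, at least $\eta r^2x/d$ observed words have two or more letters in $X$. The expected number of such words is at most $px^2n^{d-2}\le2d\alpha r^2x$. For small $\alpha$, Chernoff's bound gives probability at most $2^{-\eta r^2x/d}$. There are at most $(dn)^x$ choices of $X$, and $r^2/\ln n\to\infty$. This proves (P).

A variation in the kernel for $\Omega$ is also in the kernel for $F$. By Lemma 5, after subtracting a gauge variation it is supported on a set $X$ of $o(n)$ letters. If this support were nonempty, (P) would force the variation to vanish at one of its letters. Hence $\Omega$ is rigid.

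*Step 4: uniqueness.* Declare a small fixed fraction of each mode spare. Steps 1–3, with a smaller $\varepsilon$, give hypothesis 1 of Lemma 3. Lemma 4 gives hypothesis 2. Each graph in hypothesis 3 is a random bipartite graph with edge probability at least $c\min(1,r^2/n)$, so it is connected. Hypothesis 4 fails for a given letter with probability at most $\exp(-cr^2)$. It remains to identify the scalars $c_j$.

Consider the sublattice of $\mathbb Z^{dn}$ generated by the indicator vectors of the words drawn so far. An increase in its rank multiplies its covolume by at most $\sqrt d$. Any other strict increase at least halves the covolume, which is always at least one. So there are only $O(n)$ strict increases. As in Step 2, the final lattice contains the indicators of all but a fraction $\delta$ of the words.

The product of the $c_j$ is one on all these words. Looking at a nearly full fiber in each mode, we see that $c_j$ is constant on all but $\delta n$ letters of that mode. The $d$ constants have product one, so a scalar gauge transformation makes them all one. Property (P), applied to $X=\{j:c_j\ne1\}$, now shows that $X$ is empty. ∎

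## 5. Conclusion

For fixed order and large mode size, the number $\mathrm{df}$ governs the dimension, the generic rank, the uniqueness of the cores and the completion threshold of tensor rings. The gap observed in [9] is therefore not caused by a lack of information in the samples. We have not settled the window $dr^2=(1+o(1))n^{d-1}$, the sharp threshold for very small $r$, or how close an efficient algorithm can come to $\mathrm{df}$.

## Appendix A. Proof of Lemma 1

### A.1. An assignment problem with a unique optimum

A *type* is an element of $\{0,\dots,d-1\}$. For a tuple of types $\mathbf c=(c_3,\dots,c_d)$, a *cell* is a tuple of types $x=(x_1,\dots,x_d)$ satisfying
$$x_3\equiv x_1+x_2+c_3,\qquad x_k\equiv x_1+c_k\quad(k\ge4)\pmod d.\tag{4}$$
The $d^2$ cells form a Latin square with row $x_1$, column $x_2$ and symbol $x_3$.

An *assignment* is a bijection from the cells to the $d^2$ pairs (mode, type) that sends each cell $x$ to some pair $(k,x_k)$. That choice scores $Y_k(x)$, where, for a large integer $A=A(d)$,
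$$Y_2=A^3\,1_{x_3=0}+A^2(1_{x_1=1}-1_{x_1=0}),\qquad Y_3=A\,1_{x_2=0},\qquad Y_k=kx_2\quad(k\ne2,3).$$
Each score has the form $Y_i(x)=\sum_ky_{ik}(x_k)$, with integer functions $y_{ik}$ independent of $\mathbf c$.

We claim that for every $\mathbf c$ exactly one assignment has maximal total score. Let $\mathcal A$ and $\mathcal B$ be the cells sent to modes 2 and 3. These sets are disjoint, $\mathcal A$ has one cell in each column, $\mathcal B$ has one cell of each symbol, and their union has two cells in each row. Conversely, any such pair extends to an assignment. Since $A$ is large, we optimize its powers in decreasing order.

1. One cell of symbol 0 belongs to $\mathcal B$, so $\mathcal A$ has at most $d-1$ such cells. If it has $d-1$, let $x^\circ$ be the row of the omitted one. The last cell of $\mathcal A$ lies in the column of the omitted cell, in some row $x'\ne x^\circ$.
2. The coefficient of $A^2$ is largest exactly when $x^\circ=0$ and $x'=1$. This determines $\mathcal A$. The cells of $\mathcal B$ with nonzero symbol must then match the rows other than row 1 with the nonzero symbols. Every such matching avoids $\mathcal A$, so these choices are feasible.
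3. Column 0 has at least $d-2$ cells outside row 1 with nonzero symbol. Their rows are distinct, as are their symbols, so the optimum takes all of them. At most one cell of $\mathcal B$ remains, and it is forced.
4. In each row, the rearrangement inequality assigns the remaining cells uniquely to the modes $1,4,\dots,d$.

This proves the claim. Now lower each score used by the optimum by $1/(2d^2)$. The optimum remains optimal. Linear programming duality then gives rational numbers $\psi_{\mathbf c}(k,\xi)$ such that, for the original scores, the mode assigned to $x$ is the unique maximizer of
$$k\longmapsto Y_k(x)-\psi_{\mathbf c}(k,x_k).\tag{5}$$
Fix a positive integer $B=B(d)$ such that all $B\psi_{\mathbf c}$ are integers and, after multiplication by $B$, the maximum in (5) always wins by at least 3.

### A.2. Nearly rectangular lattices

Let $Q_1,\dots,Q_l\asymp r^{1/l}$ be positive numbers with product $r$. We construct a surjection $\pi:\mathbb Z^l\to\mathbb Z_r$ whose kernel has a basis $Q_i\mathbf e_i+o(r^{1/l})$.

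We use van der Corput's estimate [20, Theorems 5.9, 5.11, 5.13]. If $k\ge2$ and a smooth real function satisfies $|\phi^{(k)}|\asymp\lambda$ on an interval of length $H\ge1$, then the sum over the integers of that interval obeys
$$\sum_a\exp(2\pi\mathrm i\,\phi(a))=O\big(H\lambda^{1/(2^k-2)}+H^{1-2^{2-k}}\lambda^{-1/(2^k-2)}\big).$$
For $R\asymp Q_i^k$ and a fixed integer $h\ne0$, take $\phi(a)=hR/a$ on $[Q_i,(1+\beta)Q_i]$, with $\beta>0$ fixed. Then $\lambda\asymp1/H$, and the bound is $o(H)$. By Weyl's criterion, $R/a$ equidistributes modulo one. Letting $\beta$ decrease slowly, for an integer $R$ we obtain an integer $a=(1+o(1))Q_i$ with $R\bmod a=o(Q_i)$.

Start with $R_1=r$. For $i<l$, apply this with $k=l-i+1$ to write
$$R_i=a_iR_{i+1}+z_i,\qquad a_i=(1+o(1))Q_i,\qquad z_i=o(Q_i).$$
Then $R_l=(1+o(1))Q_l$. Define $\pi(\mathbf e_i)=a_1\cdots a_{i-1}$. The quotient of $\mathbb Z^l$ by the vectors $a_i\mathbf e_i-\mathbf e_{i+1}$ is $\mathbb Z$, and $R_l\mathbf e_l+\sum_{i<l}z_i\mathbf e_i$ maps to $r$ there. These $l$ vectors are the required basis.

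From now on, index the coordinates of $\mathbb Z^l$ by $2,\dots,d$. Put
$$\mathbf v'_k=\mathbf e_k\ \ (k\ge2),\qquad\mathbf v_2=\mathbf e_2,\qquad\mathbf v_k=d\,\mathbf e_k\ \ (k\ge3).$$
Define $\mathbf v'_1$ and $\mathbf v_1$ by $\sum_k\mathbf v'_k=\sum_k\mathbf v_k=0$, and let
$$Q'=r^{1/l},\qquad Q=(r/d^{d-2})^{1/l},\qquad\text{so that}\quad(dQQ')^l=dr^2.$$
The construction gives surjections $\pi',\pi:\mathbb Z^l\to\mathbb Z_r$ with the following property. For every $k$, the kernel of $\pi$ has a basis $Q\mathbf v_i+o(Q)$, $i\ne k$, and likewise for $\pi'$ with $Q'\mathbf v'_i$. Consequently, for fixed $\beta>0$ and large $r$:

- $\pi$ maps the integer points of any translate of $\sum_{i\ne k}[0,(1+\beta)Q]\mathbf v_i$ onto $\mathbb Z_r$.
- $\pi$ is injective on the integer points of any translate of $\sum_{i\ne k}[0,(1-\beta)Q]\mathbf v_i$.
- $\pi$ is $O(1)$-to-one on sets of diameter $O(Q)$.

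The same statements hold with primes.

### A.3. Tracks

A letter is a triple $(t',\xi,t)$, where $0\le t'<q'$ is an integer, $\xi$ is a type, and $t$ is an integer *time*. For now we allow all times. The actual letters are those with $0\le t<q$, so there are $dqq'$ in each mode. The integers $q,q'$ are chosen below.

Put
$$\mathbf o_1=-(\mathbf e_3+\dots+\mathbf e_d),\qquad\mathbf o_2=-\mathbf e_3,\qquad\mathbf o_k=\mathbf e_k\quad(k\ge3).$$
A letter of mode $k$ has *position*
$$\mathbf p=t\mathbf v_k+\xi\mathbf o_k-B\sum_iy_{ik}(\xi)\mathbf v_i$$
and label $(\pi'(t'\mathbf v'_k),\pi(\mathbf p))\in\Gamma$.

A *track* consists of all words with a given tuple $(t'_1,\dots,t'_d)$ and a given total position $\mathbf P\in\mathbb Z^l$. All its words have the same sum. Write
$$\mathbf P=\sum_{k\ge3}c_k\mathbf e_k+\sum_kb_k\mathbf v_k,$$
with types $c_k$ and integers $b_k$. Reducing modulo the lattice generated by the $\mathbf v_k$ shows that the types of a word in the track form a cell $x$, as in (4). For any such cell,
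$$\sum_kx_k\mathbf o_k=\sum_{k\ge3}c_k\mathbf e_k-\sum_k\kappa_k(x)\mathbf v_k,\qquad\kappa_k(x)\in\{0,1,2\}.$$
The relations among the $\mathbf v_k$ are the multiples of $\sum_k\mathbf v_k=0$. Hence the words of the track correspond exactly to pairs $(x,\theta)$ of a cell and an integer, with times
$$t_k=\theta+b_k+BY_k(x)+\kappa_k(x).$$

On this track, give the letter $(t'_k,\xi,t)$ of mode $k$ the *height* $t-b_k-B\psi_{\mathbf c}(k,\xi)$. By (5) and the choice of $B$, each word has a unique highest letter, its *leader*, in the mode assigned to its cell. The other letters are lower by at most an integer $C_0=C_0(d)$. Since the assignment is a bijection, **every letter of the track leads exactly one word of the track**.

### A.4. Proof of (b)

Take $q=\lfloor(1-2\beta)Q\rfloor$ and $q'=\lfloor(1-2\beta)Q'\rfloor$, with $\beta$ small in terms of $\gamma$. By the injectivity in A.2, two actual words that have the same sum and share a letter lie in the same track.

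Suppose that some rows (2) of sum $s$ satisfy a linear relation. Choose a track that occurs in the relation. Among its words in the relation, choose one with the highest leader. That leader occurs in no other word of the relation, which is a contradiction.

### A.5. Proof of (a)

Take $q=\lceil(1+5\beta)Q\rceil$ and $q'=\lceil(1+5\beta)Q'\rceil$, with $\beta$ small. The bounds on $n_1$ hold, and A.2 shows that each label is used $O(1)$ times. Call a letter *central* if its time lies in $[\beta Q,(1+4\beta)Q]$.

Fix $s$ and an actual letter $j$ of mode $k$ and time $t$. By the surjectivity in A.2, $j$ lies on a track of sum $s$ with
$$\mathbf P=t\mathbf v_k+\sum_{i\ne k}\tau_i\mathbf v_i,\qquad\tau_i\in[2\beta Q,(1+3\beta)Q].\tag{6}$$
On this track, letters of mode $i\ne k$ whose height is within $O(1)$ of that of $j$ have time $\tau_i+O(1)$. In particular, $j$ lies in a word of sum $s$ whose other letters are central. Since $s$ is arbitrary, this also proves the second property in (a).

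Call a height on a track *admissible* if all letters of that height are actual. The admissible heights form an interval. When it is nonempty, let $h_0$ be its first element. Put $M=\lfloor\beta Q/(4C_0)\rfloor$. For $1\le i\le M$, let $Z_i$ collect, from all tracks of sum $s$, the letters of admissible height in
$$[\,h_0+(i-1)C_0,\ h_0+iC_0).$$
A track with an admissible height has $|\mathbf P|=O(Q)$. By A.2, a letter lies on $O(1)$ such tracks of sum $s$. So it belongs to $O(1)$ sets $Z_i$.

Starting from $Z_i$, we can list all higher admissible letters of each track in order of height, using the words they lead. This reaches every central letter $j$. Indeed, on the track (6), the height of $j$ and all heights up to $\beta Q/2$ below it are admissible. Every remaining letter lies in a word of sum $s$ whose other letters are central. Thus $Z_i$ is an $s$-seed. ∎

## Appendix B. Proof of Lemma 2

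### B.1. Approximate solutions on all labels

Fix $s$, write $\chi=\chi_s$, and let $0\le\zeta\le1/(8d)$. Suppose that functions $f_k:\Gamma\to\mathbb C$ satisfy (2) for all but a fraction $\zeta$ of the label tuples of sum $s$. We claim that one gauge solution agrees with every $f_k$ on all but a fraction $2\zeta$ of $\Gamma$. The argument follows [16].

Let $F_k(a)$ be the affine map $\lambda\mapsto\chi(a)\lambda+f_k(a)$. Equation (2) says that $F_1(a_1)\circ\dots\circ F_d(a_d)$ is the identity. Fix $u\in\Gamma$, and compare a random tuple with the one obtained by replacing $(a_k,a_{k+1})$ by $(a_k+u,a_{k+1}-u)$. With probability at least $1-2\zeta$,
$$F_k(a_k)^{-1}F_k(a_k+u)=F_{k+1}(a_{k+1})F_{k+1}(a_{k+1}-u)^{-1}.$$
Since $d\ge3$, the labels $a_k$ and $a_{k+1}$ are independent. So some affine map $\Psi(u)$ satisfies $F_k(a+u)=F_k(a)\Psi(u)$ for a fraction at least $1-2\zeta$ of all $a$. As $6\zeta<1$, it follows that $\Psi(u+v)=\Psi(u)\Psi(v)$.

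The finite group $\Psi(\Gamma)$ has a fixed point $\lambda_{k+1}$. Averaging over $u$ shows that $F_k(a)(\lambda_{k+1})$ takes a single value $\lambda'_k$ on a fraction at least $1-2\zeta$ of $\Gamma$. For these labels,
$$f_k(a)=\lambda'_k-\lambda_{k+1}\chi(a).$$
Substituting in (2) gives
$$\sum_k(\lambda'_k-\lambda_k)\,\chi(a_1+\dots+a_{k-1})=0$$
with probability at least $1-(2d+1)\zeta>1/2$.

If $s\ne0$, the $l$ nonempty partial sums are independent and uniform, and $\chi$ takes no value with probability above $1/2$. Hence $\lambda'_k=\lambda_k$ for all $k$. If $s=0$, the constants $\lambda'_k-\lambda_{k+1}$ sum to zero, which again gives a solution of the form (3). This proves the claim.

The case $\zeta=0$ and (R) give rigidity whenever $n\ge r^2$. We may therefore assume that $r$ is large.

### B.2. Removing the remaining kernel

Start with the labeling of Lemma 1(a), whose letters we call *original*. For every mode $k$ and every $a\in\Gamma$, add a new letter with label $a$, independently with probability $p_0=\gamma n_1/r^2$. With high probability each mode gains at most $2\gamma n_1$ letters. We show that, with high probability, only gauge solutions survive. For small $\gamma$, the lemma then follows from (R).

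Fix $s$, and let $\mathcal N$ be the solution space of (2) on the original letters. For each pair $(k,a)$, fix original letters in the other modes whose labels sum to $s-a$. The equation of the resulting word forces a value $\tilde f_k(a)$, which is linear in $f\in\mathcal N$. A solution on the enlarged set of letters must take these values on the new letters. Gauge solutions extend by formula (3).

Put $\zeta=1/(8d)$. By B.1, after subtracting a gauge solution, every non-gauge $f\in\mathcal N$ is of one of two kinds.

- **Kind I.** $\tilde f$ violates more than a fraction $\zeta$ of the equations on label tuples.
- **Kind II.** $f\ne0$, and each $\tilde f_k$ vanishes on a fraction at least $1-2\zeta$ of $\Gamma$.

Let $\sigma$ be the number of original letters at which $f\ne0$. We claim that a fixed $f$ of either kind survives with probability at most $\exp(-c\sigma)$.

We use Janson's inequality [21, Theorem 2.14]. Suppose that elements are chosen independently and that a family of sets is given. Let $\mu$ be the expected number of fully chosen sets. Let $\bar\Delta$ be the expected number of ordered intersecting pairs of fully chosen sets, equal pairs included. Then no set is fully chosen with probability at most $\exp(-\mu^2/2\bar\Delta)$. Recall that $r^2\asymp n_1^l$.

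For kind I, use the violated $d$-tuples. Then
$$\mu\ge\zeta r^{2l}p_0^d\asymp n_1.$$
Given one tuple, changing a specified set of $i$ coordinates, $1\le i\le l$, gives at most $r^{2(i-1)}$ others. Their contribution is at most $r^{2(i-1)}p_0^i=O(1)$. Thus $\bar\Delta=O(\mu)$.

For kind II, choose a mode $k$ in which the support of $f$ has at least $c\sigma$ distinct labels. Use the tuples $(a_i)_{i\ne k}$ such that all $\tilde f_i(a_i)$ vanish and $s-\sum_ia_i$ is one of these labels. If such a tuple is fully chosen, $f$ does not survive. Each of the labels supplies at least $r^{2(d-2)}/2$ tuples, so $\mu\ge c\sigma$. Changing $i$ coordinates, $1\le i\le d-2$, contributes at most $n_1r^{2(i-1)}p_0^i=O(1)$. Again $\bar\Delta=O(\mu)$, and the claim follows.

It remains to take a union bound. The support, the kind and the family just used depend only on which of $n_1^{O(1)}$ fixed linear forms vanish at $f$. On a space of dimension $D$, these forms have $n_1^{O(D)}$ vanishing patterns, since the vanishing forms are determined by a basis of their span.

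If $f$ has support size $\sigma\ge1$, some seed $Z_i$ meets the support in at most $C\sigma/M$ letters. This intersection is nonempty, so $\sigma\ge M/C$. The solutions that vanish on the rest of $Z_i$ form a space of dimension at most $C\sigma/M$. Counting the choices of seed, intersection and pattern gives $\exp(O(\sigma\ln n_1/M))$ possibilities.

Since $M\asymp\sqrt{n_1}$, the total failure probability over all $s$ is at most
$$r^2\sum_{\sigma\ge M/C}\exp\big(-c\sigma+O(\sigma\ln n_1/M)\big)=o(1).\qquad∎$$

## Appendix C. Proof of Lemma 3

We first recall a standard fact; see [12]. If linear bijections $\mathscr L_k$ of $M_r$ satisfy
$$\operatorname{tr}\big(\mathscr L_1(\mathbf X_1)\cdots\mathscr L_d(\mathbf X_d)\big)=\operatorname{tr}(\mathbf X_1\cdots\mathbf X_d)\tag{7}$$
identically, then they form a gauge transformation.

Indeed, (7) gives $\mathscr L_1(\mathbf X_1)\cdots\mathscr L_l(\mathbf X_l)=\mathscr M(\mathbf X_1\cdots\mathbf X_l)$ for a linear bijection $\mathscr M$. Since $l\ge2$, each $\mathscr L_k(\mathbf I)$ with $k\le l$ is invertible. After a gauge transformation, all of these equal $\mathbf I$. Then $\mathscr L_k=\mathscr M$ for $k\le l$, and $\mathscr M$ is multiplicative. So $\mathscr M$ is a conjugation, and (7) determines $\mathscr L_d$.

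Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the entries of the old cores of $G$. The entries of the spare cores are algebraically independent over $\mathbb K$.

*The old cores of a solution can be taken over $\mathbb K$.* Let $V$ be the set of old cores that match the observations on old words. It is a generic fiber, so by hypothesis 1 each component has dimension $dr^2-1$.

Let $O$ be the nonempty Zariski open set of old cores whose products over any $l$ consecutive modes span $M_r$. By the fiber dimension theorem, $V\setminus O$ has smaller dimension than $V$. So every component of $V$ meets $O$.

A point of $O$ is a simple representation of the cyclic quiver with one arrow per letter. Its gauge orbit has dimension $dr^2-1$. This orbit is closed, because semisimple quiver representations have closed orbits [22]. The gauge group is connected, so it preserves each component of $V$. Each component is therefore a single orbit. It is defined over $\mathbb K$ and so contains a $\mathbb K$-point. We apply a gauge transformation to the solution $G'$ accordingly.

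*The spare cores.* Let $j$ be spare, and let $E$ be its link on the old letters. Put
$$\Phi(\mathbf X)=(\operatorname{tr}(\mathbf X\mathbf G_u))_{u\in E},$$
where $\mathbf G_u$ is the product along $u$. Define $\Phi'$ in the same way from $G'$. Both maps are defined over $\mathbb K$, and $\Phi(\mathbf G_j)=\Phi'(\mathbf G'_j)$.

Since $\mathbf G_j$ is generic over $\mathbb K$, the range of $\Phi$ lies in the range of $\Phi'$. By hypothesis 2, $\Phi$ is injective. So the ranges coincide, and $\mathbf G'_j=\mathscr L_j(\mathbf G_j)$ for a linear bijection $\mathscr L_j$ defined over $\mathbb K$.

Each observed word of spare letters gives (7) at a point generic over $\mathbb K$, hence identically. Thus $\mathscr L_j(\mathbf X)=g\mathbf Xh^{-1}$, where $g$ and $h$ are determined up to scalars and can be taken over $\mathbb K$. Along each edge of a graph in hypothesis 3, the matrix $h$ of one letter is proportional to the matrix $g$ of the next. By connectivity, one gauge transformation over $\mathbb K$ turns every $\mathscr L_j$ into a scalar $c_j\in\mathbb K^\times$.

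*The old cores.* For an old letter $j$, hypothesis 4 gives an equation $z\operatorname{tr}(\mathbf G'_j\mathbf G_u)=\operatorname{tr}(\mathbf G_j\mathbf G_u)$, where $z\in\mathbb K^\times$ and $u$ consists of spare letters. By genericity, $z\mathbf G'_j=\mathbf G_j$.

Finally, all $T_w(G)$ are nonzero, so the product of the scalars is one on every observed word. ∎

## Appendix D. Proof of Lemma 4

We begin with an operation also used in Appendix E. For letters $i,j$ of one mode, the *shift* from $j$ to $i$ replaces $j$ by $i$ in every word of $F$, unless the resulting word is already in $F$.

A shift cannot increase $\operatorname{rk}(F)$. To see this, make the invertible substitution $\mathbf G_j\mapsto\mathbf G_i+t\mathbf G_j$, with $t\ne0$. It turns $T_{j,u}$ into $T_{i,u}+tT_{j,u}$. Whenever $(i,u)\in F$, subtract its row and divide by $t$. As $t\to0$, the rows tend to those of the shifted set, and rank cannot increase in a limit. The same argument shows that if a shifted set of $l$-tuples spans, so does the original set.

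Repeated shifts *compress* every fiber in a given mode to an initial segment. This can also be done separately inside groups of letters. Compression preserves inclusion.

Now thin $E$ so that its probability $p$ satisfies $p\nu^l=(1+\varepsilon)\rho^2$. Then $\nu\ge\rho^{2/l}$. Let $\kappa$ be the least positive integer with
$$p\nu\kappa^{l-1}\ge\rho^{1/l}.$$
In each of the modes $2,\dots,l$, identify letters in classes of size $\kappa$, and discard the remainder. This leaves $b=\lfloor\nu/\kappa\rfloor$ classes. Identifying letters is a specialization, so it suffices to prove that the image spans.

If $\kappa>1$, minimality gives $p\nu\kappa^{l-1}=O(\rho^{1/l})$, and hence $p\kappa^{l-1}=o(1)$. In all cases $b\to\infty$. The image is a Bernoulli set whose first-mode fibers have expected size $(1-o(1))p\nu\kappa^{l-1}$. There are $O(\rho^2)$ such fibers. By Chernoff's bound, with the stated probability each has at least
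$$b_1=\lfloor(1-\eta)p\nu\kappa^{l-1}\rfloor$$
elements.

Delete at most $\eta\rho^2$ tuples. Compress the first mode, and then keep compressing until the set is closed downward. The result omits at most $\eta\rho^2$ points of the box $[b_1]\times[b]^{l-1}$. If a point is omitted, so are all points above it. Hence the result contains a box whose sides are smaller only by a factor $1-O(\eta^{1/l})$.

For small $\eta$, the sides $s_1,\dots,s_l$ of this box tend to infinity and have product at least $(1+\varepsilon/2)\rho^2$. Thus $\prod_i\lfloor\sqrt{s_i}\rfloor\ge\rho$. Use mixed-radix expansions with bases $\lfloor\sqrt{s_i}\rfloor$ in both coordinates of $\mathbb Z_\rho^2$. They label the box so that every element of $\mathbb Z_\rho^2$ occurs as a sum. The corresponding products of the matrices $\mathbf U_a$ span $M_\rho$. ∎

## Appendix E. Proof of Lemma 5

Put
$$\theta=(\ln n)^{-3d},\qquad L=\lceil\ln^2n\rceil,\qquad L_0=\lceil\ln n\rceil.$$
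A *partial word* $u$ specifies letters in $|u|$ of the modes. Call it *bad* if at least a fraction $\theta^{d-|u|}$ of its completions lie outside $F$. The empty word is not bad, and a full word is bad exactly when it lies outside $F$. By Markov's inequality, a partial word that is not bad has at most $\theta n$ bad extensions by a letter of a given mode.

Delete the bad letters. In each mode, partition the remaining letters at random into groups of size $L$, and discard fewer than $L$ leftovers. A *box* is a product of groups, one from each mode.

Call a letter *special for a box* if it belongs to an inclusion-minimal bad partial word in that box. Such a partial word has at least two letters. So every word of the box with at most one special letter belongs to $F$.

Fix a box and a mode $k$, and condition on the groups in the other modes. Each special letter of mode $k$ gives a bad extension of one of at most $(L+1)^l$ partial words that are not bad. It therefore lies in a fixed set of at most $(L+1)^l\theta n$ letters. The probability that the group contains $L_0$ of them is at most
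$$\binom L{L_0}\big(2(L+1)^l\theta\big)^{L_0}\le\frac1{L_0!}=o(n^{-d}).$$
Hence there is a partition for which every box has at most $L_0$ special letters in each mode. Enlarge each set of special letters to size exactly $L_0$.

Now restrict $F$ to the retained letters, and compress it inside the groups, one mode after another. Call the last $L_0$ letters of each group *late*. Within a box, consider the words with at most one special letter. Each fiber of this set is full, is empty, or consists exactly of the letters that are not special. Compression therefore turns it into the set of words with at most one late letter. So the compressed $F$ contains every word with at most one late letter.

Each mode has $(1-o(1))n$ letters that are not late. By Lemma 2 and (R), the set of all words on these letters is rigid. By (R) again, the compressed set is rigid on all retained letters. Compression cannot increase rank, so $F$ is rigid on those letters as well. ∎
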